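# How Much Overtaking Does the Traveling Repairman Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dynamic traveling repairman problem, one vehicle serves Poisson demands placed uniformly in a square of area $A$. First-come first-served (FCFS) service is unstable in heavy traffic, so some demands must overtake others. We ask how much overtaking is needed, and of what kind. Call a family of permitted service orders a *discipline* if it is closed under deletion of demands and under concatenation. We show that, up to absolute constants, only the *number* of permitted orders matters.

If $n\ge2$ demands may be served in $g_n^{\,n}$ orders, the shortest permitted path through $n$ uniform points of the unit square has expected length of order $n/\sqrt{g_n}$. Let $\theta=\lambda\sqrt A/(1-\rho)$, where $\lambda$ is the arrival rate and $\rho$ the on-site load. Every discipline has a critical value of $\theta$ for stability, of order $\lim\sqrt{g_n}$. Its optimal system time is governed by the first $n$ at which $g_n$ reaches a constant multiple of $\theta^2$.

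In particular, order $(1-\rho)^{-1}$ parallel FCFS queues are necessary and sufficient in heavy traffic. This is the square root of the number used by the partitioning policy of Bertsimas and van Ryzin.

**Key words.** Dynamic routing, queue discipline, stability, permutation classes, Stanley–Wilf limits.

## Introduction

Bertsimas and van Ryzin [9] introduced the dynamic traveling repairman problem (DTRP) and showed that a vehicle serving demands in order of arrival cannot keep up when $\rho$ is close to one. Each of their remedies gives up part of the FCFS order. The partitioning policy PART1 keeps it inside small squares. The traveling salesman (TSP) policy keeps it between sets of demands. The nearest neighbor policy ignores it. In their conclusions they count the surviving order as a point of fairness in favor of the TSP policy, but they do not ask how much of it can survive.

The question has several readings, since the service order can be restricted in several ways:

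1. An operator promises that no customer will overtake, or be overtaken by, more than $k$ others. Limits on position shifts are used in sequencing aircraft [15] and in dial-a-ride routing [25].

2. Waiting jobs are held in $k$ parallel FCFS queues, and only the head of a queue can be served. PART1 works this way, as do resequencing buffers in factories [20].

3. Jobs pass through $k$ last-come first-served (LCFS) buffers in series [22], [26].

4. One particular pattern of overtaking among $k$ customers must never occur.

We treat these restrictions together, for one vehicle and uniform demand in a square. Let $\mathcal C_n$ be the set of orders in which $n$ demands may be served. We assume that a permitted order stays permitted when a demand is deleted, and that one permitted order may follow another. Put

$$g_n=|\mathcal C_n|^{1/n},\qquad g=\lim_{n\to\infty}g_n,\qquad N(x)=\min\{n:g_n\ge x^2\},\qquad \theta=\frac{\lambda\sqrt A}{1-\rho},$$

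with $\min\emptyset=\infty$.

Theorem 1 says that the shortest permitted path through $n\ge 2$ uniform points of the unit square has expected length within absolute constant factors of $n/\sqrt{g_n}$. Theorem 2 says that the stability threshold for $\theta$ lies within absolute constant factors of $\sqrt g$. Theorem 3 bounds the optimal system time, when on-site service has finite second moment $\overline{s^2}$:

$$\frac{N(\theta/768)-2}{32\lambda}\;\le\;T^*_{\mathcal C}\;\le\;\frac{4N(6660\,\theta)}{\lambda}+\frac{\lambda\overline{s^2}}{1-\rho}.$$

The instability of FCFS is the case $|\mathcal C_n|=1$. The familiar $\lambda A/(1-\rho)^2$ law is the case $|\mathcal C_n|=n!$. For the four restrictions above we obtain the following as $\theta\to\infty$.

| Restriction | Least $k$ that permits stability |
|---|---|
| At most $k$ overtakings in each direction | $\Theta(\theta^2)$ |
| $k$ FCFS queues in parallel | $\Theta(\theta)$ |
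| $k$ LCFS buffers in series | $\Theta(\log\theta)$ |
| One forbidden pattern of length $k$, best chosen | $(\log\theta)^{2+o(1)}$ |

The last line also uses a recent theorem of Geneson [18].

The heavy traffic lower bound of [9] rested on an unproved assumption. It was established, with a smaller constant, in [10] and extended in [11]. Later work changes the objective to discourage long waits (Botros et al. [12]) or allows service at a distance (Cachon, Cetin and Yu [14]). To our knowledge, general restrictions on the service order have not been analyzed in this model. Routing through a finite reordering buffer has been studied in the worst case (see Barman, Chawla and Umboh [6]). Abrahamsen et al. [1] study tours in which each point receives its position on arrival, but every final order is allowed there.

The closest work comes from the theory of permutation patterns. Albert [3] bounds, by a first moment argument, the longest subsequence of a random permutation that lies in a given class. He conjectures that its asymptotic length is determined by the growth rate of the class. Our lower bounds start from the same kind of count. Berendsohn, Kozma and Opler [8] bound TSP tours when the *input* points avoid a pattern, whereas here the input is random and the *tour* is restricted.

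The main difficulty is the upper bound. A discipline about which we know only its size might contain many orders and no useful ones. We show that closure under deletion prevents this. A uniformly random permitted order, revealed one demand at a time, has on the order of $g_n$ positions to choose from at a constant fraction of its steps. We let the locations of the demands make these choices.

Section 1 collects the known results we use, and Section 2 defines the model. Section 3 derives the lower bounds, and Section 4 constructs policies that match them. Section 5 treats the four restrictions and shows that $g$ alone does not determine the system time. Section 6 lists what remains open.

## 1 Combinatorial and Probabilistic Background

### Permutation Classes

Let $S_n$ be the set of permutations of $\{1,\dots,n\}$. A *pattern* of a permutation is obtained by deleting some entries and renumbering the rest in the same relative order. A *class* $\mathcal C$ is a nonempty family of permutations closed under taking patterns. We write $\mathcal C_n=\mathcal C\cap S_n$ and set $|\mathcal C_0|=1$.

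The *direct sum* of $\sigma\in S_m$ and $\sigma'\in S_n$ is the permutation
$$(\sigma(1),\dots,\sigma(m),\,m+\sigma'(1),\dots,m+\sigma'(n)).$$
If $\mathcal C$ is closed under direct sums, then $|\mathcal C_n|$ is supermultiplicative [5]. Hence

$$1\le g_n\le n,\qquad g=\lim g_n=\sup g_n\in[1,\infty].\tag{1}$$

Let $\mathrm{Av}(\pi)$ be the class of permutations that do not have $\pi$ as a pattern. Marcus and Tardos [24] proved that $g(\pi)=\lim|\mathrm{Av}(\pi)_n|^{1/n}$ is finite. Geneson [18], building on Fox [16], shows that

$$\exp(\Omega(\sqrt k))\le\max_{\pi\in S_k}g(\pi)\le\exp(k^{1/2+o(1)}).\tag{2}$$

### Kingman's Bound

Consider a $GI/G/1$ queue that starts empty, with interarrival time $U$, service time $V$ and $E[V]<E[U]$. The expected wait of every customer is at most [21]

$$\frac{\mathrm{var}(U)+\mathrm{var}(V)}{2(E[U]-E[V])}.\tag{3}$$

### Concentration

The following inequalities can be found in [13]. If $Z$ is a sum of independent random variables with values in $[0,w]$, then

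$$P(Z<E[Z]/2)\le e^{-E[Z]/(8w)}.\tag{4}$$

If $Z$ is a function of $n$ independent variables, and changing one of them changes $Z$ by at most $w$, then

$$\mathrm{var}(Z)\le nw^2/2,\qquad P(|Z-E[Z]|>y)\le2e^{-2y^2/(nw^2)}.\tag{5}$$

### Perfect Matchings

A bipartite graph with $n$ vertices on each side and $dn$ edges has at most $d^n$ perfect matchings. This follows by multiplying the degrees on one side. If the graph is $d$-regular, it has at least $(d/e)^n$, by the Egorychev–Falikman theorem [23].

### The Unrestricted TSP

The expected length of the shortest path through $n$ uniform points of the unit square is $(\beta+o(1))\sqrt n$ for a constant $\beta$ [7]. The numerical estimate quoted in [9] is $\beta\approx0.72$.

## 2 The Model and Notation

The region is a square of area $A$. Demands arrive at the times $a_1<a_2<\cdots$ of a Poisson process of rate $\lambda$, at independent uniform locations. On-site service times are i.i.d., independent of the arrival times and locations, with mean $\bar s$ and finite second moment $\overline{s^2}$. We assume $\rho=\lambda\bar s<1$.

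The system starts empty with the vehicle at the center. The vehicle moves at speed at most one, stands still during a service, and does not interrupt a service.

Let $T_i$ be the time from the arrival of demand $i$ to its completion. The *system time* of a policy is

$$T=\limsup_{m\to\infty}\frac1m\sum_{i\le m}E[T_i],$$

and the policy is *stable* if $T<\infty$. We assume no stationarity. The lower bounds hold even for policies that know the future, while the policies we construct use only the past.

The *service order* of a finite set of demands is the permutation $\sigma$ such that the $i$th of them to arrive is the $\sigma(i)$th of them to be served. A policy *obeys* a class $\mathcal C$ if it serves every demand and the service order of every finite set lies in $\mathcal C$. A *discipline* is a class closed under direct sums. We write $T^*_{\mathcal C}$ for the infimum of $T$ over policies obeying $\mathcal C$. Unless we say otherwise, $\mathcal C$ is a discipline, and $g_n$, $g$, $N$ and $\theta$ are as in the introduction.

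We also need a static problem. Let $X_1,X_2,\dots$ be the demand locations, rescaled to the unit square. Let $L_n$ be the length of the shortest path through $X_1,\dots,X_n$ whose service order lies in $\mathcal C_n$, and put $\ell_n=E[L_n]$. Closure under direct sums gives $\ell_{m+n}\le\ell_m+\ell_n+\sqrt2$. Hence the limit

$$\delta=\lim_{n\to\infty}\frac{\ell_n}{n}=\inf_n\frac{\ell_n+\sqrt2}{n}\tag{6}$$

exists. Moving one point changes $L_n$ by at most $2\sqrt2$. By (5) and the Borel–Cantelli lemma,

$$\mathrm{var}(L_n)\le4n,\qquad L_n/n\to\delta\quad\text{almost surely}.\tag{7}$$

## 3 Lower Bounds for an Arbitrary Discipline

### 3.1 A Bound on Path Length

Take $n\ge2$ independent uniform points of the unit square, in a fixed order. The $n-1$ successive displacements have joint density at most one. The set of $(n-1)$-tuples of plane vectors with total length at most $y$ has volume $(2\pi)^{n-1}y^{2n-2}/(2n-2)!$. Since $m!\ge(m/e)^m$,

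$$P(\text{length}\le(n-1)x)\le\left(\frac{\pi e^2x^2}{2}\right)^{n-1}\le(12x^2)^{n-1}.\tag{8}$$

Sum the first bound over the $g_n^{\,n}$ permitted orders. If $\pi e^2gx^2/2<1$, we find that $P(L_n\le(n-1)x)\to0$. Therefore

$$\delta\ge\sqrt{\frac{2}{\pi e^2g}}\ge\frac{0.29}{\sqrt g}.\tag{9}$$

A dynamic policy may postpone inconvenient demands, so we need a version of this bound that allows omissions. Call a sequence of $2n$ points *dispersed* if every path through $n$ of them, with service order in $\mathcal C_n$, is longer than $n/(48\sqrt{g_n})$.

Take $x=1/(24\sqrt{g_n})$ in (8), and note that $n-1\ge n/2$. The probability that $2n$ uniform points are not dispersed is at most

$$\binom{2n}{n}g_n^{\,n}(48g_n)^{-(n-1)}\le n\binom{2n}{n}48^{-(n-1)}\le\frac14.\tag{10}$$

Here we used $n\binom{2n}{n}\le12^{n-1}$. This is an equality for $n=2$, and afterwards the left side grows by a factor of at most 5 at each step. Applying (10) to the first $n$ of the $2n$ points gives

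$$\ell_n\ge\frac{n}{64\sqrt{g_n}}\qquad(n\ge2).\tag{11}$$

### 3.2 A Necessary Condition for Stability

Consider a policy with $T<\infty$. By Fatou's lemma, the event
$$\liminf_{m\to\infty}\frac1m\sum_{i\le m}T_i\le T$$
has positive probability. Fix an outcome in this event at which (7) holds, along with the countably many strong laws used in this subsection and the next. From now on $m\to\infty$ along a subsequence for which

$$\sum_{i\le m}T_i\le(T+o(1))m.\tag{12}$$

Fix $\epsilon>0$, and let $D_m$ be the distance covered by time $(1+\epsilon)m/\lambda$. Since $a_m/m\to1/\lambda$, a demand $i\le m$ that is unfinished at that time has $T_i\ge\epsilon m/(2\lambda)$ for large $m$. By (12) there are only $O(1)$ such demands.

The first $m$ on-site times add up to $m\bar s+o(m)$, and the largest of them is $o(m)$. The vehicle has therefore spent at least $m\bar s-o(m)$ time standing still, and so

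$$D_m\le\frac{(1-\rho+\epsilon)m}{\lambda}+o(m).\tag{13}$$

Now take the path through the finished demands $i\le m$, and append the unfinished ones in the order in which they are eventually served. This is a permitted path through the first $m$ demands. Hence $D_m\ge\sqrt A\,(L_m-O(1))$. Combining this with (7) and (13), and letting $\epsilon\to0$, gives the following.

**Proposition 1** *If a stable policy obeys the discipline $\mathcal C$, then $\theta\delta\le1$.*

### 3.3 A Bound on the System Time

Keep the same outcome and subsequence, and put $n=\lfloor32\lambda T\rfloor+2$. Divide the demands into consecutive blocks of $4n$. The first $2n$ demands of a block form its *front*. The *window* of a block runs from its first arrival to the first arrival of the next block.

Call a block *good* if it satisfies three conditions:

1. The rescaled locations of its front are dispersed.
2. At least $n/(2\lambda)$ time passes between the last arrival of the front and the end of the window.
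3. At least $n$ demands of the front have $T_i\le n/(2\lambda)$.

The first condition fails with probability at most $1/4$, by (10). The second fails only if $2n+1$ arrivals occur in an interval in which $n/2$ are expected. By Markov's inequality this also has probability at most $1/4$. Neither condition involves the policy, so by the strong law each fails in at most a fraction $1/4+o(1)$ of the blocks.

A block that violates the third condition contributes at least $n^2/(2\lambda)$ to the sum in (12). The number of such blocks among the first $m$ demands is therefore at most

$$\frac{2\lambda(T+o(1))m}{n^2}\le\left(\frac14+o(1)\right)\frac{m}{4n}.$$

It follows that at least $(1-o(1))m/(16n)$ of the first $\lfloor m/(4n)\rfloor$ blocks are good.

During the window of a good block, the vehicle visits $n$ demands of the front in a permitted order. It thus travels at least $n\sqrt A/(48\sqrt{g_n})$ in that window. The windows do not overlap, and for large $m$ they all end before $(1+\epsilon)m/\lambda$. Hence

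$$D_m\ge(1-o(1))\frac{m\sqrt A}{768\sqrt{g_n}}.$$

Comparing with (13) and letting $\epsilon\to0$ gives $\sqrt{g_n}\ge\theta/768$.

The argument extends to a class $\mathcal C$ that is not closed under direct sums, since it does not use (7). At the fixed outcome, let $\mathcal D$ consist of the permutations that, for every $i$, occur as the service order of some set of demands with indices above $i$. This is a subclass of $\mathcal C$.

It is also a discipline. Given an occurrence of $\sigma\in\mathcal D$, we can find an occurrence of $\sigma'\in\mathcal D$ among the demands that arrive after the first occurrence has been served. Together they form the direct sum.

Because $S_n$ is finite, only finitely many blocks contain $n$ demands with service order outside $\mathcal D_n$. We may therefore use $\mathcal D_n$ in the definition of dispersed. Although $\mathcal D$ depends on the outcome, the strong law for the first condition holds simultaneously for all $n$ and all nonempty subsets of $S_n$. We have proved the following.

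**Proposition 2** *If a policy with system time $T<\infty$ obeys the discipline $\mathcal C$, then*
$$N(\theta/768)\le32\lambda T+2.$$
*If $\mathcal C$ is only assumed to be a class, the same inequality holds for some discipline contained in $\mathcal C$.*

## 4 Policies for an Arbitrary Discipline

We first construct a rule that gives each arriving demand a *ticket* fixing its place in the service order. We then turn the resulting short paths into a queueing policy.

Fix $n$, let $G=\max_{m\le n}g_m$, and choose $r\le n$ with $g_r=G$. Thus

$$|\mathcal C_r|=G^r,\qquad|\mathcal C_m|\le G^m\quad(m\le r).\tag{14}$$

Assume for now that $G\ge16$, and let $b$ be the largest power of two with $16b^2\le G$. Then $b>\sqrt G/8$, and $r\ge G\ge16b^2$ by (1).

### 4.1 The Choices Available in a Random Permitted Order

Let $\sigma$ be uniform on $\mathcal C_r$, and reveal $\sigma(1),\dots,\sigma(r)$ in turn. Put

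$$p_i(t)=P\big(\sigma(i)=t\mid\sigma(1),\dots,\sigma(i-1)\big).$$

Call position $t$ *heavy* at step $i$ if $p_i(t)>b^{-2}$, and *light* otherwise. At each step fewer than $b^2\le G/16$ positions are heavy. Let $J$ be the number of steps at which $\sigma$ takes a heavy position.

A permutation with $J=j$ can be recovered, from left to right, from four pieces of data:

- the set of $r-j$ steps at which it takes a light position;
- the set of positions taken at those steps;
- the pattern formed by those positions, which lies in $\mathcal C_{r-j}$;
- for each remaining step, the rank of the chosen position among the heavy ones.

By (14),

$$P(J=j)\le G^{-r}\binom rj^2G^{\,r-j}\left(\frac G{16}\right)^j=\binom rj^216^{-j}.$$

Hence $E[16^J]\le\binom{2r}{r}\le4^r$, and Jensen's inequality gives $E[J]\le r/2$. Let $\alpha_i=\sum_{t\text{ light}}p_i(t)$ be the conditional probability of a light position at step $i$. Then

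$$E[\alpha_1+\dots+\alpha_r]\ge r/2.\tag{15}$$

This is a step-by-step analogue of the spread property that Frankston, Kahn, Narayanan and Park [17] use to show that first moment bounds are nearly attained.

### 4.2 A Random Skeleton Route

Divide the unit square into $b\times b$ cells. Divide the positions $1,\dots,r$ into *runs* of $b$ consecutive positions, the last run possibly shorter. Independently for each run, choose a uniform row and a uniform starting column. Assign the positions of the run to successive cells of that row, wrapping around at its end. Let $z_t$ be the center of the cell assigned to position $t$.

Each $z_t$ is uniform over the cell centers. We call the path $z_1,\dots,z_r$ the *skeleton*. It is a randomized form of the strip route used by the PART2 policy of [9].

Each run has length at most 2, and each link between runs has length at most $\sqrt2$. Since $r/b\ge16$, the skeleton together with one further link has length at most

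$$(2+\sqrt2)\lceil r/b\rceil\le4r/b.\tag{16}$$

### 4.3 Matching Cells to Positions

Fix a step $i$ and the values $\sigma(1),\dots,\sigma(i-1)$, and write $p=p_i$ and $\alpha=\alpha_i$. For each light position $t$, place a *supply* $p(t)$ at $z_t$. In each cell place a *requirement* $\alpha/(2b^2)$. The total supply is twice the total requirement.

We match the two hierarchically, as in Ajtai, Komlós and Tusnády [2]. The excess supply removes the logarithmic loss usual in the plane, as it does in Kanoria [19].

For $j=0,1,\dots,\log_2b$, the *level $j$ squares* are the dyadic squares of side $2^j/b$. Go through the levels in increasing order. In each square, match as much of the remaining requirement as possible to the remaining supply, breaking ties by a fixed rule.

Let $\mu(Q)$ be the original supply in a square $Q$, and let $|Q|$ be its area. After level $j$, the unmatched requirement in a level $j$ square $Q$ is exactly
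$$\big(\alpha|Q|/2-\mu(Q)\big)^+.$$
In particular, none is left after the top level. If $\gamma(c,t)$ denotes the amount matched between cell $c$ and position $t$, then

$$\sum_t\gamma(c,t)=\frac{\alpha}{2b^2},\qquad\sum_c\gamma(c,t)\le p(t).\tag{17}$$

Define the *cost* of the matching by charging each unit matched at level $j$ the diameter $\sqrt2\,2^j/b$ of its square. We bound the expected cost over the random skeleton.

For a level $j$ square, $\mu(Q)$ has mean $\alpha4^jb^{-2}$ and is a sum of independent contributions from the runs. A run has at most $2^j$ positions in $Q$, each with supply at most $b^{-2}$. By (4),

$$P\big(\mu(Q)<\alpha|Q|/2\big)\le e^{-\alpha2^j/8}.$$

The expected requirement left after level $j$, summed over all squares, is therefore at most $(\alpha/2)e^{-\alpha2^j/8}$. This bounds the expected amount matched at level $j+1$. Hence

$$E[\text{cost}]\le\frac{\sqrt2}{b}\left(\frac\alpha2+\sum_{j\ge0}\alpha2^je^{-\alpha2^j/8}\right)\le\frac{\sqrt2}{b}\left(\frac12+16\right)\le\frac{24}{b}.\tag{18}$$

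To bound the sum we put $u_j=\alpha2^j/8$ and used $u_je^{-u_j}\le2\int_{u_j/2}^{u_j}e^{-u}\,du$. The intervals of integration do not overlap, so $\sum_ju_je^{-u_j}\le2$.

### 4.4 The Ticket Rule

The rule works in *rounds*. A round begins by drawing a skeleton and then builds $\sigma$ in $r$ steps. At step $i$, compute $p$, $\alpha$ and $\gamma$ as above, and toss a coin that shows heads with probability $\alpha/2$.

- **Heads.** Take the next demand, whose location has not yet been examined. If it lies in cell $c$, set $\sigma(i)=t$ with probability $2b^2\gamma(c,t)/\alpha$. The demand's ticket is the pair (round number, $t$).
- **Tails.** Use no demand, and set $\sigma(i)=t$ with probability $\big(p(t)-\sum_c\gamma(c,t)\big)/(1-\alpha/2)$. This position stays vacant.

By (17) these are probability distributions. Demands are served in lexicographic order of their tickets.

Condition on the skeleton and on everything before step $i$. The next demand is uniform, so the probability of heads, cell $c$ and position $t$ is exactly $\gamma(c,t)$. Adding the contribution of tails shows that $\sigma(i)$ has conditional law $p_i$. Therefore *$\sigma$ is uniform on $\mathcal C_r$ and independent of the skeleton*.

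This has three consequences. First, the service order is a pattern of a direct sum of members of $\mathcal C_r$, so it is permitted.

Second, by (15), the number $M$ of demands used in a round satisfies $E[M]\ge r/4$.

Third, given the skeleton and the past, the expected distance from the demand used at step $i$ to $z_{\sigma(i)}$ is at most the cost of the matching. (On tails we count this distance as zero.) Since $\sigma(1),\dots,\sigma(i-1)$ are independent of the skeleton, (18) bounds the unconditional expectation by $24/b$.

Now follow the skeleton, make a round trip from $z_t$ to the demand holding position $t$ whenever there is one, and move on to the next skeleton. Let $Y$ be $4r/b$ plus the total length of the round trips. By (16), the route for the round has length at most $Y$, and

$$E[Y]\le\frac{4r}{b}+2r\cdot\frac{24}{b}=\frac{52r}{b}.$$

Traveling directly between the demands can only shorten the route.

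To handle $n$ demands, run rounds until all of them have tickets. If necessary, finish the last round with fictitious uniform points and then delete them. Let $R$ be the number of rounds.

The pairs $(M,Y)$ of successive rounds are i.i.d., and $R$ is a stopping time with finite mean. At most $n+r\le2n$ points are used. Wald's identity gives $E[R]\le8n/r$, and then bounds the expected length by

$$E[R]\,E[Y]\le\frac{416\,n}{b}\le\frac{3328\,n}{\sqrt G}\le\frac{3328\,n}{\sqrt{g_n}}.$$

Suppose instead that we keep $r$ fixed and handle $m$ demands, with $m\to\infty$. Then $E[R]\le4(m+r)/r$, which gives $\delta\le208/b\le1664/\sqrt G$.

When $G<16$ both conclusions hold for FCFS, since every step has length at most $\sqrt2$. Finally, $G\to g$ as $n\to\infty$. Together with (9) and (11), this proves the following theorem.

**Theorem 1** *For every discipline and every $n\ge2$,*

$$\frac{n}{64\sqrt{g_n}}\le\ell_n\le\frac{3328\,n}{\sqrt{g_n}},\qquad\frac{0.29}{\sqrt g}\le\delta\le\frac{1664}{\sqrt g}.$$

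*The upper bound on $\ell_n$ is achieved by a randomized rule that gives each demand an irrevocable ticket on arrival.*

### 4.5 The Restricted TSP Policy

We adapt the TSP policy of [9]. Group the demands into consecutive sets of $n$, and serve completed sets in FCFS order. For each set, the vehicle leaves the center, follows the shortest permitted path, and returns. This policy obeys $\mathcal C$.

By adding idle time, we may take the travel time of a set to be exactly $\sqrt A\,(L_n+\sqrt2)$, where $L_n$ is computed for that set. The sets then form a $GI/G/1$ queue with

$$E[U]-E[V]=\frac{1-\rho}{\lambda}\Big(n-\theta(\ell_n+\sqrt2)\Big).\tag{19}$$

If $\theta\delta<1$, then by (6) this is positive for some $n$, and (3) shows that the policy is stable. Recalling Proposition 1, we obtain the stability condition.

**Theorem 2** *A discipline admits a stable policy if $\rho+\lambda\delta\sqrt A<1$, and admits none if $\rho+\lambda\delta\sqrt A>1$. The critical value $1/\delta$ of $\theta$ lies between $\sqrt g/1664$ and $\sqrt g/0.29$.*

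To bound the system time, suppose that $n=N(6660\,\theta)$ is finite. Theorem 1 gives

$$\ell_n+\sqrt2\le\frac{3330\,n}{\sqrt{g_n}}\le\frac{n}{2\theta},$$

and this also holds for $n=1$, since $\ell_1=0$. The difference (19) is thus at least $(1-\rho)n/(2\lambda)$.

We have $\mathrm{var}(U)=n/\lambda^2$. By (7), $\mathrm{var}(V)\le n(\overline{s^2}-\bar s^2)+4nA$. So (3) bounds the expected wait of a set by

$$\frac{\lambda(\lambda^{-2}+\overline{s^2}-\bar s^2+4A)}{1-\rho}=\frac{\lambda\overline{s^2}}{1-\rho}+\frac{1+\rho}{\lambda}+\frac{4\theta^2(1-\rho)}{\lambda}\le\frac{\lambda\overline{s^2}}{1-\rho}+\frac{2+n}{\lambda}.$$

The last step uses $4\theta^2\le g_n\le n$.

A demand also waits $(n-1)/(2\lambda)$ on average for its set to form, and the expected service time of the set is less than $n/\lambda$. The three contributions add up to at most $\lambda\overline{s^2}/(1-\rho)+4n/\lambda$. With Proposition 2, this gives our main result.

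**Theorem 3** *For every discipline $\mathcal C$ and every $\rho<1$,*

$$\frac{N(\theta/768)-2}{32\lambda}\;\le\;T^*_{\mathcal C}\;\le\;\frac{4N(6660\,\theta)}{\lambda}+\frac{\lambda\overline{s^2}}{1-\rho}.$$

*The same bounds hold for an arbitrary class $\mathcal C$ if $N$ is replaced by its minimum over the disciplines contained in $\mathcal C$.*

If tickets must be issued on arrival, use the ticket rule within each set. The travel time of a set then has mean at most $(1-\rho)n/(2\lambda)$ and never exceeds $n\sqrt{2A}$. Its variance is at most the product of these two numbers. By (3), the upper bound increases by at most $n\sqrt{A/2}$.

## 5 Some Particular Disciplines

In this section $A$ and the on-site distribution are fixed, $\bar s>0$, and $\rho\to1$. Thus $\theta$ is of order $(1-\rho)^{-1}$. Since $g_n\le n$, Theorem 3 shows that every policy has $T=\Omega(\theta^2)$.

Put $n_0=\lceil e(6660\,\theta)^2\rceil$. If a discipline contains at least half of $S_{n_0}$, then $g_{n_0}\ge(n_0!/2)^{1/n_0}\ge n_0/e$. Hence $N(6660\,\theta)\le n_0$ and $T^*_{\mathcal C}=O(\theta^2)$, which is within a constant factor of the unrestricted optimum.

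### 5.1 The Four Restrictions

**Bounded overtaking.** Suppose that no demand overtakes more than $k$ others or is overtaken by more than $k$ others. An order is determined by how many demands each demand overtakes, so $g\le k+1$. Stability therefore requires $k+1\ge(0.29\,\theta)^2$. The discipline contains $S_{k+1}$, so $k=n_0$ gives system time $O(\theta^2)$.

**Parallel FCFS queues.** The orders available with $k$ queues are the unions of $k$ increasing subsequences. Equivalently, they are the permutations with no decreasing subsequence of length $k+1$ [26]. An order is determined by the queue used at each arrival and the queue used at each service. Hence $g\le k^2$, and stability requires $k\ge0.29\,\theta$.

For $n\le k^2/8$, the probability that a uniform permutation is not permitted is at most

$$\binom{n}{k+1}\frac1{(k+1)!}\le\left(\frac{e^2}{8}\right)^{k+1},$$

which is exponentially small in $k$. So $k=\lceil\sqrt{8n_0}\,\rceil=O(\theta)$ queues give system time $O(\theta^2)$.

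For stability alone the constant is modest. By symmetry, the shortest unrestricted path, read in a random direction, has a uniform service order. Use that path when it is permitted, and use FCFS otherwise. With $n=\lfloor k^2/8\rfloor$, (6) gives
$$\delta\le\frac{\sqrt8\,\beta+o(1)}{k}.$$
About $2\theta$ queues therefore suffice. PART1 needs more than $(0.52\,\theta)^2$ queues [9], because it ties each queue to a fixed subregion.

With $k=O(\theta)$, the queue can also be chosen on arrival without losing the $O(\theta^2)$ system time. Use the ticket rule within sets, and put each demand in the first queue that is unused or whose latest ticket precedes its own. This is patience sorting, which uses only as many queues as the longest decreasing subsequence has terms [4].

**LCFS buffers in series.** One buffer rearranges $n$ demands in at most $4^n$ ways, so $g\le4^k$. Stability requires $k\ge\log_2(0.29\,\theta)$. Conversely, $k$ buffers in series can produce every permutation of length at most $2^k$ [22, Exercise 5.2.4–19]. So $k=\lceil\log_2n_0\rceil$ gives system time $O(\theta^2)$.

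**One forbidden pattern.** If a stable policy obeys $\mathrm{Av}(\pi)$, then Proposition 2 and (1) give $g(\pi)\ge(\theta/768)^2$. By the Marcus–Tardos theorem, no fixed pattern can be avoided at all loads. By (2), the length of $\pi$ must be at least $(\log\theta)^{2-o(1)}$.

Conversely, (2) provides a pattern of length $O(\log^2\theta)$ with $\sqrt{g(\pi)}>1664\,\theta$. Reversal preserves $g(\pi)$, and a permutation and its reverse cannot both be direct sums. We may thus take $\pi$ not to be a direct sum. Then $\mathrm{Av}(\pi)$ is a discipline, and Theorem 2 gives a stable policy.

We collect these conclusions.

**Theorem 4** *As $\rho\to1$, the least $k$ for which a stable policy exists is:*

1. *$\Theta(\theta^2)$ for bounded overtaking;*
2. *between $0.29\,\theta$ and $(\sqrt8\,\beta+o(1))\theta$ for parallel FCFS queues;*
3. *between $\log_2\theta-O(1)$ and $2\log_2\theta+O(1)$ for LCFS buffers in series;*
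4. *$(\log\theta)^{2+o(1)}$ for one forbidden pattern of length $k$, best chosen.*

*In the first three cases, a value of $k$ of the same order gives a system time within a constant factor of the unrestricted optimum.*

### 5.2 Disciplines with Ample Capacity and Long Delays

In the first three examples, a constant factor of spare capacity restores the $(1-\rho)^{-2}$ law. We now show that this fails in general, so the function $N$ in Theorem 3 cannot be replaced by $g$. The construction uses constraints at many scales and an encoding by trees, in the spirit of [16] and [18].

Fix an integer $t\ge2$ and put $q=t+1$. For a large integer $j$, put $k=32tj$ and $h=k+j$. Order the words in $\{0,\dots,q-1\}^h$ lexicographically. Call a pair of strings $(u,v)$ *compatible* if $v_l-u_l\equiv0$ or $1\pmod q$ at every place $l$ that both strings have.

Let $\mathcal B_n$ be the set of $\sigma\in S_n$ for which there are words $u^1<\dots<u^n$ and $v^1<\dots<v^n$ with every pair $(u^i,v^{\sigma(i)})$ compatible. These sets form a class. Let $\mathcal C$ be the discipline consisting of all direct sums of its members.

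The bipartite compatibility graph on all words is $2^h$-regular, and each of its perfect matchings gives a different member of $\mathcal B_{q^h}$. Hence

$$g\ge2^h/e.\tag{20}$$

We next bound $|\mathcal B_n|$ for $n\le t^{k/4}$.

**Stems.** In a list of $n$ words, call a prefix *popular* if it is empty or begins at least $h$ of the words. There are at most $n/h$ popular prefixes of each positive length. They therefore form a tree with at most $n+1$ nodes, which can be described by $q(n+1)$ bits.

The *stem* of a word is its shortest prefix that is unpopular or has length $k$. Every stem is a child of a node of the tree, and no stem is a proper prefix of another. The ordered list of stems is thus determined by the tree and the multiplicities of at most $q(n+1)$ candidates. This leaves at most $2^{2q(n+1)+n}\le2^{5qn}$ possible lists.

Fix the stem lists of the $u$'s and of the $v$'s. Join $i$ to $i'$ if the stems of $u^i$ and $v^{i'}$ are compatible. Then $\sigma$ is a perfect matching of this graph, whose edges we now count.

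**Edges with a stem of length less than $k$.** Choose the endpoint with the longer stem (either one, in a tie) in at most $2n$ ways. There are then fewer than $2^k$ possibilities for the other stem. That stem is unpopular, so it belongs to fewer than $h$ words. This gives at most $2hn2^k$ edges.

**Edges with both stems of length $k$.** Let $B$ be the zero-one compatibility matrix of the distinct stems of length $k$. It has at most $n$ rows and at most $n$ columns.

The trace of $(BB^{\mathsf T})^t$ counts closed walks of length $2t$. At each of the $k$ places, such a walk makes $t$ increments and $t$ decrements, each equal to 0 or 1. These cancel modulo $q$, and since $q>t$ they cancel exactly. There are $\binom{2t}{t}\le4^t/\sqrt t$ ways to choose them. The operator norm therefore satisfies

$$\|B\|\le\big(n\,4^{tk}t^{-k/2}\big)^{1/(2t)}\le2^kt^{-k/(8t)}=2^kt^{-4j}\le2^kq^{-2j}.$$

The matrix has at most $n\|B\|$ ones, and a stem of length $k$ belongs to at most $q^j$ words. This gives at most $n2^k$ edges.

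**The count.** The graph has at most $(2h+1)2^kn$ edges. Allowing for the choice of the two stem lists, we get
$$|\mathcal B_n|\le\big(2^{10q}(2h+1)2^k\big)^n.$$
There are $2^{n-1}$ ways to choose the sizes of the summands in a direct sum of length $n$. Hence

$$g_n\le2^{10q+1}(2h+1)2^k\qquad\text{for all }n\le t^{k/4}.\tag{21}$$

Choose the load so that $\theta^2=2^{k+j/2}$, and let $j\to\infty$. By (20) and Theorem 1,
$$\theta\delta\le1664\sqrt e\;2^{-j/4}\to0.$$
Since $h$ grows only linearly in $j$, the right side of (21) is eventually below $(\theta/768)^2$. Using $\theta\le2^k$, we get

$$N(\theta/768)>t^{k/4}\ge\theta^{(\log_2t)/4}.$$

Taking $\log_2t>4p$ and applying Theorem 3 gives the following.

**Theorem 5** *For every $p$ there is a sequence of disciplines and loads $\rho\to1$ along which $\theta\delta\to0$, and yet*
$$(1-\rho)^{-p}\le T^*_{\mathcal C}<\infty.$$

## 6 Concluding Remarks

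For uniform demand in a square, the effect of a discipline on the repairman can be read, up to absolute constants, from the numbers $|\mathcal C_n|$. Their exponential growth rate locates the stability threshold. The speed with which $g_n$ approaches that rate governs the system time. The lower bounds allow knowledge of the future, while the upper bounds do not use it.

The general constants are far apart, and we have not tried to optimize them. The general policies need not be computationally efficient, since the ticket rule requires the conditional probabilities of a uniform permitted order. Theorem 2 also leaves the boundary case $\theta\delta=1$ open.

It would be interesting to know the true range of $\delta\sqrt g$ over disciplines with finite $g$, and whether $k\delta$ converges for $k$ parallel queues. Another question is whether counting still suffices for nonuniform demand, or on a line, where the concentration argument of Section 4.3 does not apply.
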